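# Length Generalization of Approximate Bayesian Predictors: A Quadratic Threshold and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained by log-loss on sequences of length $n$ approximates a Bayesian mixture of tasks. Li and Teng (2026) showed that if its KL error is $\eta$, then a task of prior weight $w$ incurs cumulative error $O(\ln(1/w)+\eta/w)$ within the training length. They asked what can be guaranteed on longer sequences, possibly with the help of continual learning.

We answer this question for in-context learning under an arbitrary unknown prior. When the tasks share an input distribution, we determine the minimax cumulative squared error at every test length $N\ge n$, up to factors polylogarithmic in $1/\eta$. The answer has a threshold at $\eta=w^2$. Above it, restarting the model every $n$ examples is essentially optimal. Below it, learning can continue. For $\eta=w^\beta$ with $\beta\ge2$, over a wide range of lengths and up to powers of $\ln(N/n)$, the optimal error is
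$$\ln(1/w)\cdot (N/n)^{2\beta/(3\beta-2)}.$$
The exponent decreases from $1$ to $2/3$. As $N\to\infty$, the optimal error per example is $\Theta(\sqrt\eta/(nw))$. A single description-length rule achieves these gains, with no dependence on the input dimension or the number of tasks. If the input distribution may depend on the task, restarting is optimal for every fixed $\beta$.

## 1 Introduction

A pretrained sequence model can learn a new task from examples in its context. Training fixes a context length $n$, while a deployed task may supply far more than $n$ examples. A predictor that knew the prior over tasks would keep improving on them. The trained model knows the prior only through sequences of length $n$, and only approximately.

**Motivating Prior Work.** Minimizing population log-loss over a distribution of tasks produces the Bayesian mixture. This fact underlies prior-fitted networks [MHP+22] and learned universal predictors [GGH+24]. On a task of prior weight $w$, the mixture has cumulative error $O(k)$ at every length, where $k=\ln(1/w)$. Li and Teng [LT26] proved that KL error $\eta$ adds $\Theta(\eta/w)$ in the worst case. They left length generalization open and suggested combining the pretrained model with continual learning guided by description length.

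For independent examples, their theorem gives a baseline. If $\eta\le w$, restarting the model every $n$ examples gives error $O(kN/n)$ at length $N$. The error per example then stays where it was at the training length. The length-generalization bound of Cannella, Teh, Han and Polyanskiy [CTHP26] for Poisson empirical Bayes levels off in the same way. Recovering a prior from few examples per task has also been studied, in parametric families [TKV17, KSS+20].

The technically closest work concerns list-decodable mean estimation. Suppose a distribution dominates $w\,\mathcal N(\theta,I)$. Diakonikolas, Kane and Stewart [DKS18] cover the possible means $\theta$ by $O(1/w)$ balls of radius $O(\sqrt k)$. Chen, Compton, Kane and Li [CCKL25] cover them by $\exp(O(k^2/r^2))$ balls of any smaller radius $r$, and then select a ball using fresh data. We follow this pattern of covering and selecting. Their covering theorem assumes exact domination, and their finite-sample version needs a number of samples at least exponential in $1/r^2$. We work with a fixed approximation error, which changes both the method and the exponent.

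**Our Main Contributions.** We study the following question.

> *Given only an approximate Bayesian predictor for length $n$, how well can any procedure predict at length $N\gg n$?*

Write $L=N/n$.

*Task-Wise Upper Bound.* Theorem 1 gives one rule that extends the trained model to all lengths. It uses the model, its error bound and the input distribution, and knows nothing else about the tasks or their prior.

*Matching Lower Bound.* Theorem 2 applies to every procedure. Together, the two theorems determine the minimax error up to powers of $\ln(1/\eta)$ (Theorem 3). For $\eta=w^\beta$, Theorem 4 gives the following rates, up to powers of $\ln L$, when $\ln^2L\le k$ and $L\le(n/k)^2$.

| Training error $\eta$ | $w$ | $w^2$ | $w^3$ | $w^4$ | $w^6$ | $w^\beta$, $\beta\to\infty$ |
|---|---|---|---|---|---|---|
| Optimal error | $kL$ | $kL$ | $kL^{6/7}$ | $kL^{4/5}$ | $kL^{3/4}$ | $kL^{2/3+o(1)}$ |

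*The Role of Shared Inputs.* For general i.i.d. environments, no accuracy polynomial in $w$ improves on restarting by more than a constant factor (Theorem 5).

*Finite Data.* The upper bound needs only Hellinger accuracy, so it applies to models fitted to finitely many sequences (Section 5).

All results are information-theoretic. We do not claim that the rule is computationally efficient.

## 2 Notations and Preliminaries

Logarithms are natural. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may change between occurrences. Throughout,
$$N\ge n,\qquad L=N/n,\qquad k=\ln(1/w)\ge1,\qquad b=\ln(1/\eta).$$
The squared Hellinger distance $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ is at most $D_{\rm KL}(p\|q)$.

**Tasks and mixtures.** Let $P$ be a distribution with full support on a finite set $\mathcal X$ of any size. A *task* is a function $f:\mathcal X\to[-1,1]$. Its environment $\mu_f$ generates independent examples $(X_t,Y_t)$ with $X_t\sim P$, $Y_t\in\{\pm1\}$ and $\mathbb E[Y_t\mid X_t]=f(X_t)$. Inner products and norms of tasks are those of $L^2(P)$. A *prior* $\pi$ is a countably supported distribution on tasks. Its mixture on $n$ examples is $\xi^\pi=\sum_f\pi_f\mu_f^n$.

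**Extension rules.** A trained model is any distribution $\rho$ on $n$ examples. An *extension rule* receives $P$ and $\rho$ and predicts a stream of any length. At step $t$ it uses the past examples to choose $\hat f_t:\mathcal X\to[-1,1]$. Its error on $f$ is
$$S_N(f)=\sum_{t=1}^N\mathbb E\,(\hat f_t(X_t)-f(X_t))^2 .$$
This is twice the cumulative squared error of [LT26] on the labels. The minimax error is
$$R=R(n,N,w,\eta)=\inf_{\text{rules}}\ \sup\big\{S_N(f):\ D_{\rm KL}(\xi^\pi\|\rho)\le\eta,\ \pi_f\ge w\big\}.$$
The supremum is over $\mathcal X,P,\pi,\rho$ and $f$. The rule may depend on $n,N,w,\eta$.

**Restarting.** By [LT26, Theorem 1 and Appendix A], the constraints above imply $D_{\rm KL}(\mu_f^n\|\rho)\le\frac e{e-1}(k+\eta/w)$. Applying the chain rule and Pinsker's inequality to each block of $n$ examples gives
$$R\le CkL\qquad\text{whenever }\eta\le w. \tag{1}$$

**Aggregation.** The square loss on $[-1,1]$ is $\frac18$-exp-concave. The standard regret bound for exponential weights [CL06, Section 3.3] therefore gives the following after taking expectations.

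**Lemma 1.** *Give countably many tasks $g$ code lengths $\ell(g)$ with $\sum_g e^{-\ell(g)}\le1$. The exponentially weighted average forecaster satisfies $S_N(f)\le N\|f-g\|^2+8\ell(g)$ for all $f$, $g$ and $N$.*

## 3 Length Generalization under Approximation: Task-wise Guarantee

Our bounds involve an even integer $j\ge2$, which represents the highest order of moments of the prior that one trusts. Define
$$A_j=j\,w^{-4/(3j)}L^{2/3},\qquad B_j=w^{-1/j}\sqrt{jN},\qquad E_j=jL\,(\eta/w^2)^{1/j}.$$
The terms $A_j$ and $B_j$ are two bounds on the cost of learning what these moments leave undetermined. The term $E_j$ is the cost of errors in the moments themselves.

### 3.1 Upper Bound

Call a prior $\pi$ *consistent* if $H^2(\xi^\pi,\rho)\le\eta$. Define the set of candidates
$$\mathcal C_w=\{f:\ \pi_f\ge w\text{ for some consistent }\pi\}.$$

**The rule.** For all integers $i,h\ge1$, choose at most $e^h$ tasks that cover $\mathcal C_{e^{-i}}$ with the smallest possible radius. Give each of them code length $h+2\ln(2ih)$, and predict as in Lemma 1. The rule does not depend on $w$, $j$ or $N$.

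**Theorem 1 (Task-wise upper bound).** *Suppose $H^2(\xi^\pi,\rho)\le\eta$ and $\eta\ge e^{-n}$. For every task with $\pi_f\ge w$, every $N\ge n$, and every even $j\ge2$ with $\eta\le c^jw^2$, the rule satisfies*
$$S_N(f)\le C\big(\min\{A_j,B_j\}+E_j\big).$$

The main step is a covering bound that does not depend on $|\mathcal X|$.

**Proposition 1 (Covering the candidates).** *Let $j\ge2$ be even, let $e^{-n}\le\eta\le c^jw^2$, and let $x=n\varepsilon^2\ge Cj(\eta/w^2)^{1/j}$. Then $\mathcal C_w$ is covered by at most $e^h$ balls of radius $\varepsilon$ centered at tasks, where*
$$h\le C\min\Big\{k+\frac{k^2}j+\frac{j^3w^{-4/j}}{x^2},\ \ k+\frac{jn\,w^{-2/j}}{x}\Big\}.$$

The proof, in Appendix A, first replaces the examples by a Gaussian observation of the task. It then shows that any large separated set of candidates supports a distribution that is narrow in every direction. Each candidate forces the prior to have a large $j$-th moment in its own direction, so some tasks in the prior must correlate with many candidates. Finally, we construct a test that rejects those tasks and accepts typical candidates. Comparing moments after this test gives a contradiction.

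### 3.2 Worst-Case Lower Bound

**Theorem 2 (Lower bound for every rule).** *Let $w\le e^{-14}$ and $\eta\le w^2$.*

1. *$R\ge E_2/16$.*
2. *If $\eta\ge e^{-n}$, then $R\ge c\,(j/b)^5\min\{A_j,B_j,E_{j+2}\}$ for every even $j$ with $2\le j\le k/7$.*
3. *If $\eta\ge e^{-n}$, then $R\ge c\,(k/b)^5\min\{kL^{2/3},\sqrt{kN}\}$.*

**Hidden-task construction.** We build one model $\rho$ that is compatible with each task $\varepsilon v$, $v\in\{\pm1\}^d$, having weight $w$. Any rule must then learn $v$ from the test stream, at a cost of order $\min\{N\varepsilon^2,d\}$.

The exponent $2/3$ has a simple heuristic explanation. A task at distance $\varepsilon$ from the origin can be hidden in a cloud of tasks with variance about $\varepsilon^2$ in each of $d$ directions. With $n$ examples, such a cloud is hard to distinguish from its center as long as $d(n\varepsilon^2)^2\lesssim1$. Setting $d=N\varepsilon^2$ gives $d\approx L^{2/3}$. Appendix B gives the proof, using polynomial extrapolation to reduce the discrepancy to $\eta$.

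## 4 Length Generalization under Approximation: The Minimax Rate

### 4.1 The Threshold and the Exponent

The next two theorems are derived from Theorems 1 and 2 in Appendix C.

**Theorem 3 (Minimax error).** *Let $w\le e^{-14}$ and $e^{-n}\le\eta\le w$. Define*
$$\Phi=\min\Big\{L,\ \inf_{j=2,4,\dots}\Big[\min\big\{w^{-4/(3j)}L^{2/3},\,w^{-1/j}\sqrt N\big\}+(\eta/w^2)^{1/j}L\Big]\Big\}.$$
*Then $c\,b^{-5}\,\Phi\le R\le Ck\,\Phi$ for every $N\ge n$.*

For rare tasks, the optimization over $j$ has a closed form, and the dependence on $k$ is tight as well.

**Theorem 4 (Power law).** *Fix $\beta\ge1$ and put $\gamma=\max\{\beta,2\}$. Let $\eta=w^\beta$, $n\ge\gamma k$ and $k\ge\max\{14,\ln^2L\}$. Then*
$$\frac{c_\beta\,\Psi}{\ln^6(3L)}\le R\le C_\beta\,\Psi,\qquad \Psi=\min\Big\{kL^{\frac{2\gamma}{3\gamma-2}},\ n\Big(\frac{kL}n\Big)^{\frac{\gamma}{2\gamma-2}}\Big\}.$$
*The first term attains the minimum whenever $L\le(n/k)^{3-2/\gamma}$.*

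**Implication I: Two accuracy thresholds.** Suppose $w\le e^{-14}$ and $e^{-n}\le\eta\le cw^2$. Theorem 1 with $j=2$ and Theorem 2(1) give, for all sufficiently large $N$,
$$\frac RN=\Theta\Big(\frac{\sqrt\eta}{nw}\Big).$$
Within the training length, $\eta\lesssim w$ already gives the Bayesian error bound. Driving the error per example well below $1/n$ requires $\eta\ll w^2$. Thus further training can improve the guarantee on long sequences after the guarantee on short ones has stopped improving.

**Implication II: Universal priors.** Let $\pi_f\propto2^{-K(f)}$ on rational-valued tasks, where $K$ is prefix complexity. Fix $\beta>2$, and let $L$ be large and $\eta\ge e^{-n}$. With $j$ chosen as in Appendix C, Theorem 1 gives error $O_\beta(K(f)L^{2\beta/(3\beta-2)})$ simultaneously for all tasks with $\ln^2L\le K(f)\ln2\le b/\beta$. Our lower bounds concern worst-case priors and are not claimed for this one.

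**Implication III: The average-case guarantee does not extend.** Within the training length, the excess error averaged over the prior is $O(\eta)$ [LT26]. To see that this fails beyond it, let $1/w$ be an integer, $n\ge2k$ and $n\varepsilon^2=k/2$. Choose $1/w$ Walsh characters $\chi_i$ on a large uniform domain. For a sign vector $v$, let $\pi^v$ be uniform on the orthogonal tasks $\varepsilon v\chi_i$. Then
$$D_{\rm KL}(\xi^{\pi^v}\|\mu_0^n)\le w\big((1+\varepsilon^2)^n-1\big)\le\sqrt w.$$
By Lemma 5 in Appendix B, every rule given $\rho=\mu_0^n$ has average error at least $kL/4$ under some $\pi^v$. The Bayesian predictor has error $O(k)$.

### 4.2 Task-Dependent Inputs

Now let a task be any distribution on $\mathcal X\times\{\pm1\}$, with $S_N$ measured against its regression function. The bound (1) still holds, and it can no longer be improved.

**Theorem 5 (Restarting is optimal for general i.i.d. tasks).** *Fix $\beta\ge1$, and let $\eta=w^\beta$ and $n\ge k\ge14$. If tasks may have different input distributions, the minimax error is $\Theta_\beta(kL)$ for every $N\ge n$.*

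The proof is in Appendix D.

## 5 Length Generalization with Finite Data

Let $\mathcal H$ be a finite model class, such as a network with quantized weights. Let $\rho_m\in\mathcal H$ minimize the average log-loss on $m$ independent sequences from $\xi^\pi$, up to an error $\eta_{\rm opt}$. Put $\eta_{\rm rep}=\min_{\rho\in\mathcal H}D_{\rm KL}(\xi^\pi\|\rho)$.

**Proposition 2.** *With probability at least $1-\delta$, the conclusion of Theorem 1 holds for $\rho_m$, for all tasks and lengths simultaneously, with*
$$\eta=\max\Big\{e^{-n},\ \frac1\delta\Big(\eta_{\rm rep}+\eta_{\rm opt}+\frac{2\ln|\mathcal H|}m\Big)\Big\}.$$

The proof is in Appendix E. When $\eta_{\rm rep}=\eta_{\rm opt}=0$ and $n\ge\beta k$, the accuracy $\eta=w^\beta$ is reached with $O(w^{-\beta}\ln|\mathcal H|/\delta)$ training sequences. This number does not grow with the test length.

## 6 Conclusion

When tasks share their inputs, an approximate Bayesian predictor can be extended well beyond its training length. The gain begins at $\eta=w^2$, and the error exponent approaches $2/3$ as the training error becomes a higher power of $w$.

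Three questions remain. Our rule searches over priors, and we do not know when an efficient rule can match it. The bounds of Theorem 3 separate when $\ln(1/\eta)$ is itself polynomial in $L$, so they do not settle that regime. Finally, it would be useful to find a condition for dependent sequences that plays the role of a shared input distribution.

## A Proofs of Proposition 1 and Theorem 1

Let $V=L^2(P)$, and let $W,W',W_1,W_2$ be independent standard Gaussian vectors in $V$. Put $\lambda=n/16$. In Sections A.1–A.3 we identify a task $f$ with $\theta=\sqrt\lambda f$, so that $\|\theta\|\le\sqrt\lambda$. For a prior $\pi$, let $G_\pi$ be the law of
$$(Z_1,Z_2)=(\theta+W_1,\theta+W_2),\qquad\theta\sim\pi.$$
We may assume that a consistent prior exists. Fix one and call it $\pi^0$.

### A.1 Passing to Gaussian observations

The next proof uses the classical isometry between Gaussian and Poisson chaos. Because the inputs are shared, the same isometry works for all tasks at once.

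**Lemma 2.** *Let $\eta\ge e^{-n}$ and let $\pi$ be consistent. For every bounded Borel function $T$ on $V^2$,*
$$|\mathbb E_{G_\pi}T-\mathbb E_{G_{\pi^0}}T|\le5\sqrt\eta\,\sup|T|.$$

*Proof.* Draw $f\sim\pi$, and then two samples from $\mu_f$ whose sizes are independent Poisson variables of mean $\lambda$. Let $\mathcal P_\pi$ be the joint law of the samples. Their total size exceeds $n$ with probability at most $e^{-n/8}(e/8)^n\le\eta$. Also $H^2(\xi^\pi,\xi^{\pi^0})\le4\eta$. Conditioning on the sizes and using data processing gives $H^2(\mathcal P_\pi,\mathcal P_{\pi^0})\le6\eta$.

For $h=(h_1,h_2)\in V^2$, define
$$\Gamma_h=\prod_{a=1}^2e^{\mathrm i\langle Z_a,h_a\rangle+\|h_a\|^2/2},\qquad \widetilde\Gamma_h=\prod_{a=1}^2\ \prod_{(x,y)\in\text{sample }a}\Big(1+\frac{\mathrm i\,y\,h_a(x)}{\sqrt\lambda}\Big).$$
A Poisson sample satisfies $\mathbb E\prod(1+\psi)=\exp(\lambda\mathbb E\psi)$. Since $y^2=1$, under each fixed task we obtain
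$$\mathbb E\,\widetilde\Gamma_h\widetilde\Gamma_{h'}=\exp\sum_a\big(\mathrm i\langle\theta,h_a+h'_a\rangle-\langle h_a,h'_a\rangle\big)=\mathbb E\,\Gamma_h\Gamma_{h'}.$$
In both families, conjugation replaces $h$ by $-h$, and $h=0$ gives the constant $1$. Hence a finite sum $T=\sum c_h\Gamma_h$ and its counterpart $\widetilde T=\sum c_h\widetilde\Gamma_h$ have the same mean and the same absolute second moment under every prior.

Cauchy–Schwarz gives $|\mathbb E_p\widetilde T-\mathbb E_q\widetilde T|^2\le2H^2(p,q)(\mathbb E_p|\widetilde T|^2+\mathbb E_q|\widetilde T|^2)$ for any distributions $p,q$. Therefore
$$|\mathbb E_{G_\pi}T-\mathbb E_{G_{\pi^0}}T|^2\le12\eta\,\big(\mathbb E_{G_\pi}|T|^2+\mathbb E_{G_{\pi^0}}|T|^2\big).$$
These finite sums are dense in $L^2(G_\pi+G_{\pi^0})$, by uniqueness of Fourier transforms. So the inequality holds for every bounded $T$, and $24<25$ gives the claim. ∎

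### A.2 A test that rejects tasks with large moments

We use two Gaussian inequalities. Hypercontractivity [Jan97, Chapter 5] states that a polynomial $q$ of degree at most $j$ satisfies
$$(\mathbb E\,q(W)^4)^{1/2}\le3^j\,\mathbb E\,q(W)^2. \tag{2}$$
Maurey's inequality [Mau91] states that a Borel set $U$ satisfies
$$\mathbb E\exp(\operatorname{dist}(W,U)^2/4)\le1/\Pr(W\in U). \tag{3}$$

Call a distribution $\nu$ on $V$ *$\sigma$-subgaussian* if $\mathbb E_{v\sim\nu}e^{\langle v,h\rangle}\le e^{\sigma^2\|h\|^2/2}$ for all $h$. For even $j$, it then satisfies
$$\varphi(g):=\mathbb E_{v\sim\nu}\langle g,v\rangle^j\le(j\sigma^2\|g\|^2)^{j/2}. \tag{4}$$
This follows from $y^j\le(j/(et))^j(e^{ty}+e^{-ty})$ with $t=\sqrt j/(\sigma\|g\|)$.

**Lemma 3.** *Let $\nu$ be $\sigma$-subgaussian with finite support in $\{\|v\|\le2r\}$, and suppose $\sigma^2r^2\le j$. There is a closed set $U$ such that $p(g)=\Pr(g+W\in U)$ satisfies*
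$$\mathbb E_{v\sim\nu}\,p(v)\ge\tfrac89,\qquad p(g)\varphi(g)\le(144\,j^{3/2}\sigma r)^{j/2}\quad\text{for all }g\in V.$$

*Proof.* Let $\mathrm{He}_j$ be the monic Hermite polynomial for the standard Gaussian. Define
$$Q(z)=\mathbb E_{v\sim\nu}\Big[(\sqrt2\|v\|)^j\,\mathrm{He}_j\Big(\frac{\langle z,v\rangle}{\sqrt2\|v\|}\Big)\Big],$$
where $v=0$ contributes zero. Let $v,v'\sim\nu$ be independent. The Hermite identities give $\mathbb E\,Q(g+\sqrt2W)=\varphi(g)$ and, by (4),
$$\mathbb E\,Q(\sqrt2W)^2=2^jj!\,\mathbb E\langle v,v'\rangle^j\le(4j^{3/2}\sigma r)^j=:s^2.$$
The likelihood ratio of $v+\sqrt2W$ with respect to $\sqrt2W$ has second moment
$$\mathbb E\,e^{\langle v,v'\rangle/2}\le e^{\sigma^2r^2/2}\le e^{j/2}.$$
Cauchy–Schwarz and (2) therefore give $\mathbb E\,Q(v+\sqrt2W)^2\le e^{j/4}3^js^2\le4^js^2$.

Put $F(z)=(\mathbb E\,Q(z+W')^2)^{1/2}$ and $U=\{z:F(z)\le3\cdot2^js\}$. Since $\mathbb EF(v+W)^2\le4^js^2$, Markov's inequality proves the first claim.

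A change of measure, Cauchy–Schwarz and (2) give
$$F(z+u)^2=\mathbb E\big[Q(z+W')^2e^{\langle u,W'\rangle-\|u\|^2/2}\big]\le3^je^{\|u\|^2/2}F(z)^2.$$
Hence $F(z)\le3\cdot12^{j/2}s\,\exp(\operatorname{dist}(z,U)^2/4)$ for every $z$. Applying (3) to $U-g$ yields
$$\varphi(g)=\mathbb E\,Q(g+W+W')\le\mathbb EF(g+W)\le3\cdot12^{j/2}s/p(g).$$
Since $3\le3^{j/2}$, this proves the second claim. ∎

### A.3 Packing and covering

**Lemma 4.** *Let $e^{-n}\le\eta\le c^jw^2$ and $r^2\ge Cj(\eta/w^2)^{1/j}$. Let $\mathcal K\subseteq\mathcal C_w$ lie in a ball of radius $r$ and have pairwise distances greater than $r/2$. Then*
$$\ln|\mathcal K|\le\ln4+C\min\Big\{\frac{r^4}j+\frac{j^3w^{-4/j}}{r^4},\ \frac{jn\,w^{-2/j}}{r^2}\Big\}.$$

*Proof.* Fix $\sigma>0$ and suppose $|\mathcal K|>4e^{r^2/(2\sigma^2)}$. We derive a contradiction for two choices of $\sigma$.

*A subgaussian distribution.* Let $z$ maximize
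$$M(z)=\sum_{\theta\in\mathcal K}e^{-\|\theta-z\|^2/(2\sigma^2)}.$$
Let $\nu$ be the law of $v=\theta-z$, where $\theta$ is drawn with probability proportional to its term in this sum. For every $h$,
$$\mathbb E_\nu e^{\langle v,h\rangle-\sigma^2\|h\|^2/2}=M(z+\sigma^2h)/M(z)\le1.$$
So $\nu$ is $\sigma$-subgaussian and has mean zero. Thus $z$ lies in the convex hull of $\mathcal K$, which gives $\|v\|\le2r$ and $\|z\|\le\sqrt\lambda$.

Evaluating $M$ at the center of the ball shows $M(z)>4$, so every atom of $\nu$ has mass less than $1/4$. At most one atom has norm at most $r/4$. Let $U$ be any Borel set whose function $p(g)=\Pr(g+W\in U)$ satisfies $\mathbb E_\nu p\ge8/9$. Then
$$\mathbb E_\nu\big[p(v)\mathbf 1\{\|v\|>r/4\}\big]\ge\tfrac12. \tag{5}$$

*Comparing moments.* Put $a=1/\max\{4r^2,2r\sqrt j\}$ and $s_v(g)=(\sin(a\langle g,v\rangle)/a)^j$. Then $0\le s_v(g)\le\langle g,v\rangle^j$. Since $a\|v\|^2\le1$, we also have $s_v(v)\ge(r^2/32)^j$ when $\|v\|>r/4$.

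Write $s_v(g)=a^{-j}\sum_{|l|\le j}c_le^{\mathrm ila\langle g,v\rangle}$, where $\sum|c_l|=1$. Multiply the $l$-th term by $e^{l^2a^2\|v\|^2/2}\le e^{j/2}$. The resulting function $\hat s_v$ satisfies $\mathbb E\hat s_v(g+W)=s_v(g)$ and $|\hat s_v|\le(\sqrt e/a)^j$.

Under the task $z+g$, the statistic $\mathbf 1_U(Z_1-z)\,\hat s_v(Z_2-z)$ has mean $p(g)s_v(g)\ge0$. Some consistent prior gives $z+v$ weight at least $w$. Lemma 2 therefore yields
$$w\,p(v)s_v(v)\le\mathbb E_{z+g\sim\pi^0}\big[p(g)\langle g,v\rangle^j\big]+5\sqrt\eta\,(\sqrt e/a)^j.$$
The hypotheses make $(\sqrt\eta/w)^{1/j}\max\{1,\sqrt j/r\}$ smaller than any prescribed constant. Hence the last term is at most $\frac w4(r^2/32)^j$. Averaging over $v\sim\nu$ and using (5), we get
$$\frac w4\Big(\frac{r^2}{32}\Big)^j\le\sup_{\|g\|\le2\sqrt\lambda}p(g)\varphi(g). \tag{6}$$

*The two choices.* First take $\sigma=\min\{\sqrt j/r,\ cw^{2/j}r^3j^{-3/2}\}$ and $U$ from Lemma 3. The right side of (6) is at most $w(144c)^{j/2}r^{2j}$, a contradiction for small $c$.

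Next take $\sigma^2=cw^{2/j}r^4/(j\lambda)$ and $U=V$. By (4), the right side is at most $w(4c)^{j/2}r^{2j}$, again a contradiction.

Thus $\ln|\mathcal K|\le\ln4+r^2/(2\sigma^2)$ for both choices. ∎

*Proof of Proposition 1.* We begin with the coarse covering argument of [DKS18]. Put $r_0^2=8\ln(10/w)\le27k$. Suppose $\lfloor4/w\rfloor+1$ candidates have pairwise distances greater than $r_0$. For each such candidate $\theta$, the point $\theta+W$ leaves its Voronoi cell with probability at most $(5/w)e^{-r_0^2/8}=1/2$. By Lemma 2, under $G_{\pi^0}$ each cell contains $Z_1$ with probability at least $w/2-5\sqrt\eta\ge w/4$. These probabilities sum to more than $1$. Hence at most $4/w$ balls of radius $r_0$ cover $\mathcal C_w$.

While the current radius $r$ exceeds $\sqrt\lambda\,\varepsilon$, choose in each ball a maximal set of candidates with pairwise distances greater than $r/2$. The balls of radius $r/2$ around these points form the next cover. Lemma 4 applies because $r^2>x/16$. Its additive term $\ln4$ is absorbed by either expression in the minimum, since $r^2\le27k\le14n$. Summing the resulting geometric series over $x/16<r^2\le27k$ gives both bounds. ∎

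### A.4 Proof of Theorem 1

Rounding $k$ up to an integer changes only constants, so assume $w=e^{-i}$. The true prior is consistent, so $f\in\mathcal C_w$. For $x$ and $h$ as in Proposition 1, Lemma 1 gives
$$S_N(f)\le Lx+C(h+k).$$

Taking $x=(CE_j+A_j)/L$ gives $j^3w^{-4/j}/x^2\le A_j$. Also $k+k^2/j\le Cje^{4k/(3j)}\le CA_j$. Hence $S_N(f)\le C(A_j+E_j)$.

Taking $x=(CE_j+B_j)/L$ gives $jnw^{-2/j}/x\le B_j$. Also $B_j^2=je^{2k/j}N\ge kN\ge k^2$. Hence $S_N(f)\le C(B_j+E_j)$. ∎

## B Proof of Theorem 2

Let $P$ be uniform on $[d]$. The proof combines Assouad's method with moment matching, as in [LNS99, WY19]. Here a single model must match $2^d$ different priors.

### B.1 Tools

**Lemma 5.** *Let $0<\varepsilon\le1/2$ and let $v$ be uniform on $\{\pm1\}^d$. Every predictor chosen independently of $v$ has $\mathbb E_vS_N(\varepsilon v)\ge\min\{N\varepsilon^2/2,\ d/12\}$.*

*Proof.* Flipping one coordinate of $v$ changes the law of $t-1$ examples by KL divergence at most $3(t-1)\varepsilon^2/d$. For $t-1\le d/(6\varepsilon^2)$, the two laws are therefore within total variation $1/2$. For any prediction $y$, the average of $(y-\varepsilon)^2$ and $(y+\varepsilon)^2$ is at least $\varepsilon^2$. So each such step costs at least $\varepsilon^2/2$. There are at least $\min\{N,d/(6\varepsilon^2)\}$ such steps. ∎

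Take $d=\lfloor k\rfloor$, $\varepsilon=1/2$, the uniform prior $\pi$ on the tasks $\varepsilon v$, and $\rho=\xi^\pi$. The lemma gives
$$R\ge ck\qquad\text{whenever }n\ge k. \tag{7}$$

For $u\in\mathbb C^d$, let $\Lambda_u=\prod_{t\le n}(1+Y_tu(X_t))$, viewed in $L^2(\mu_0^n)$. Then $\langle\Lambda_u,\Lambda_{u'}\rangle=(1+\langle u,u'\rangle)^n$. For a finitely supported signed measure $\alpha$, put $\Lambda_\alpha=\int\Lambda_u\,d\alpha(u)$. For a prior $\pi$, this is the density of $\xi^\pi$ with respect to $\mu_0^n$.

We use two standard facts about the Lagrange polynomials $\ell_0,\dots,\ell_I$ of nodes $t_0,\dots,t_I$.

First, let $F$ be a polynomial with values in a Hilbert space, with $\|F\|\le M$ on the complex disk of radius $T$. If $t$ and all nodes lie in $[0,T']$ with $T'\le T/2$, Hermite's contour formula for the remainder gives
$$\Big\|F(t)-\sum_i\ell_i(t)F(t_i)\Big\|\le2M(2T'/T)^{I+1}. \tag{8}$$

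Second, let the nodes be the extrema of the degree-$I$ Chebyshev polynomial on an interval. Let $t$ lie outside the interval, and let $y$ be its image when the interval is mapped affinely to $[-1,1]$. The numbers $\ell_i(t)$ alternate in sign, so interpolating the Chebyshev polynomial itself gives
$$\sum_i|\ell_i(t)|\le\big(|y|+\sqrt{y^2-1}\big)^I. \tag{9}$$

### B.2 One cloud that imitates every small task

**Lemma 6.** *Let $1\le j\le\min\{b,d\}$, let $T=\min\{1,\sqrt{bd}/n\}$, and suppose*
$$\tau^2\le\frac{j^4\,T}{6000\,b^3d}. \tag{10}$$
*There is a finitely supported prior $\pi$ with the following property. For every $u=sv$ with $|s|\le\tau$ and $v\in\{\pm1\}^d$, there is a signed measure $\alpha_u$ such that*
$$|\alpha_u|\le e^{5j}\pi,\qquad\|\Lambda_{\alpha_u}-\Lambda_u\|\le e^{-b}.$$

*Proof.* Put $I=\lceil4b\rceil$, $T'=T/6$ and $t_*=(j/I)^2T'$. Condition (10) and $j\le\min\{b,d\}$ imply
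$$d\tau^2/t_*\le j^2/(40b),\qquad\tau^2\le t_*,\qquad n\tau^2\le b.$$
For $t\in[t_*,T]$, let $\nu_{u,t}$ be the law of $g\in\{\pm\sqrt t\}^d$ with independent coordinates and mean $u$. For independent $g,g'\sim\nu_{u,t}$, Hoeffding's lemma gives
$$\mathbb E(1+\langle g,g'\rangle)^{2n}\le\exp(2n\tau^2+2n^2t^2/d)\le e^{4b}. \tag{11}$$

*Extrapolating to zero variance.* We have $\mathbb E\,g(x)^l=t^{\lfloor l/2\rfloor}u(x)^{l\bmod2}$. Thus $F(t)=\Lambda_{\nu_{u,t}}$ extends to a polynomial in $t$, and $F(s^2)=\Lambda_u$.

Fix the inputs and expand $F(t)$ in the orthonormal products of labels. Every coefficient is a monomial in $t$. So $\|F(t)\|$ is a nondecreasing function of $|t|$. By (11), $\|F(t)\|\le\|F(T)\|\le e^b$ on the disk $|t|\le T$.

Let $t_0,\dots,t_I$ be the Chebyshev extrema on $[t_*,T']$. By (8),
$$\Big\|\Lambda_u-\sum_i\ell_i(s^2)F(t_i)\Big\|\le2e^b3^{-I-1}\le e^{-b}/2.$$
Since $0\le s^2\le t_*$, we have $|\ell_i(s^2)|\le|\ell_i(0)|$. By (9) and $j/I\le1/4$,
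$$\sum_i|\ell_i(0)|\le\Big(\frac{1+j/I}{1-j/I}\Big)^I\le e^{3j}.$$
Let $\pi$ be the prior proportional to $\sum_i|\ell_i(0)|\,\nu_{0,t_i}$. It does not depend on $u$.

*Domination.* The density of $\nu_{u,t}$ with respect to $\nu_{0,t}$ is
$$\prod_x(1+u(x)g(x)/t)\le e^Z,\qquad Z=\sum_xu(x)g(x)/t.$$
Under $\nu_{u,t}$, the variable $Z$ has mean $ds^2/t\le j^2/(40b)\le j$. Its terms are independent and bounded by $|s|/\sqrt t$. Hoeffding's inequality gives $\Pr(Z>2j)\le e^{-20b}$.

Let $\nu'_{u,t}$ be the restriction of $\nu_{u,t}$ to $\{Z\le2j\}$, so that $\nu'_{u,t}\le e^{2j}\nu_{0,t}$. Cauchy–Schwarz and (11) give
$$\|\Lambda_{\nu_{u,t}-\nu'_{u,t}}\|^2\le e^{-20b}e^{2b}.$$
Set $\alpha_u=\sum_i\ell_i(s^2)\nu'_{u,t_i}$. Then $|\alpha_u|\le e^{5j}\pi$, and the total error is at most $e^{-b}/2+e^{3j-9b}\le e^{-b}$. ∎

### B.3 Completing the proof

**Part 1.** Take $\rho=\mu_0^n$ and $x=n\varepsilon^2=\sqrt\eta/(4w)$. Consider the priors $(1-2w)\delta_0+w\delta_{\varepsilon v}+w\delta_{-\varepsilon v}$. The $\chi^2$ divergence of each mixture from $\rho$ is
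$$4w^2\sum_{i\ge2\text{ even}}\binom ni\varepsilon^{2i}\le4w^2(\cosh x-1)\le\eta.$$
This also bounds the KL divergence. Lemma 5 with $d$ large gives $R\ge Lx/2=E_2/16$.

**A criterion for Parts 2 and 3.** Let $\pi$ be a prior and let $\varepsilon\le1/2$. Suppose that for every $v$ there is a signed measure $\alpha$ such that $\zeta=\delta_{\varepsilon v}+\delta_{-\varepsilon v}-\alpha$ satisfies
$$w|\alpha|\le\pi/2,\qquad w\|\Lambda_\zeta\|\le\sqrt\eta/2. \tag{12}$$
Put $\pi^0=(\delta_0+\pi)/2$ and $\rho=\xi^{\pi^0}$. The total mass $\bar\zeta=\mathbb E\Lambda_\zeta$ satisfies $w|\bar\zeta|\le1/2$. Hence $\pi^v=\pi^0+w(\zeta-\bar\zeta\delta_0)$ is a prior, and it gives $\varepsilon v$ weight at least $w$. Since $\Lambda_{\pi^0}\ge1/2$,
$$D_{\rm KL}(\xi^{\pi^v}\|\rho)\le\chi^2(\xi^{\pi^v}\|\rho)\le2w^2\|\Lambda_\zeta-\bar\zeta\|^2\le\eta.$$
Lemma 5 then gives $R\ge\min\{N\varepsilon^2/2,d/12\}$.

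**Part 2.** Put
$$M=\min\{A_j,B_j,E_{j+2}\},\quad x=n\varepsilon^2=\frac M{48L},\quad\tau=4e^5w^{1/j}\varepsilon,\quad d=\lfloor c(j/b)^5M\rfloor.$$
If $d<j$, the claim follows from (7), so assume $d\ge j$. Since $j\le k/7$, we have $\tau<\varepsilon$. Since $M\le E_{j+2}$,
$$x\le\frac j{24}(\eta/w^2)^{1/(j+2)}. \tag{13}$$
In particular $\varepsilon^2\le j/(24n)\le1/24$.

Up to absolute constants, condition (10) asks that
$$d\le(j/b)^3\,\frac{jnw^{-2/j}}x\qquad\text{and}\qquad d\le(j/b)^5\,\frac{j^3w^{-4/j}}{x^2}.$$
The two fractions are at least $B_j$ and $A_j$ respectively. So (10) holds for small $c$. Let $\pi$ and $\alpha_u$ be given by Lemma 6.

The function $G(y)=\Lambda_{\sqrt y\,v}+\Lambda_{-\sqrt y\,v}$ is a polynomial in $y$, and $\|G(y)\|\le2e^{j/2}$ for complex $|y|\le j/n$. Let $y_0,\dots,y_{j/2}$ be the Chebyshev extrema on $[0,\tau^2]$, and let $a_i$ be their Lagrange coefficients at $\varepsilon^2$. By (9), (8) and (13),
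$$\sum_i|a_i|\le(2\varepsilon/\tau)^j=\frac{2^{-j}e^{-5j}}w,\qquad\Big\|G(\varepsilon^2)-\sum_ia_iG(y_i)\Big\|\le4\Big(\frac{6x}j\Big)^{\frac{j+2}2}\le\frac{\sqrt\eta}{4w}.$$
Set $\alpha=\sum_ia_i(\alpha_{\sqrt{y_i}v}+\alpha_{-\sqrt{y_i}v})$. Then $w|\alpha|\le2^{1-j}\pi\le\pi/2$, and
$$w\|\Lambda_\zeta\|\le\sqrt\eta/4+2^{1-j}e^{-5j}\eta\le\sqrt\eta/2.$$
So (12) holds, and $R\ge\min\{M/96,d/12\}\ge c(j/b)^5M$.

**Part 3.** Take $j=2\lfloor k/14\rfloor$ and $M=\min\{jL^{2/3},\sqrt{jN}\}$. Define $x,\varepsilon,d$ from $M$ as in Part 2, but set $\tau=\varepsilon$. Again we may assume $d\ge j$. We have $\varepsilon^2\le1/48$, and the same calculation, without the powers of $w$, verifies (10).

Let $\alpha=\alpha_{\varepsilon v}+\alpha_{-\varepsilon v}$. Then $w|\alpha|\le2we^{5j}\pi\le\pi/2$ and $w\|\Lambda_\zeta\|\le2w\eta\le\sqrt\eta/2$. So $R\ge c(j/b)^5M$, and $j\ge k/14$ completes the proof. ∎

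## C Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Write $a_j=\min\{w^{-4/(3j)}L^{2/3},w^{-1/j}\sqrt N\}$ and $e_j=(\eta/w^2)^{1/j}L$.

If $\eta\ge w^2$, then $\Phi=L$. The claim follows from (1) and Theorem 2(1) at $\eta=w^2$, since $R$ is nondecreasing in $\eta$. So assume $\eta<w^2$.

For the upper bound, replacing any $j>2\lceil k\rceil$ by $2\lceil k\rceil$ increases $a_j+e_j$ by at most a factor $e$. So consider $j\le2\lceil k\rceil$. If $\eta\le c^jw^2$, Theorem 1 gives $R\le Ck(a_j+e_j)$. Otherwise $e_j>cL$, and (1) gives the same bound. Together with (1), this proves $R\le Ck\Phi$.

For the lower bound, if $e_2>\Phi/2$, use Theorem 2(1). Otherwise let $j$ be the largest even integer at most $2\lfloor k/14\rfloor$ with $e_j\le\Phi/2$. Then $a_j\ge\Phi/2$. If $j<2\lfloor k/14\rfloor$, then $e_{j+2}>\Phi/2$, and Theorem 2(2) gives the claim. If $j=2\lfloor k/14\rfloor$, then $a_j\le C\min\{L^{2/3},\sqrt N\}$, and Theorem 2(3) gives it. ∎

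*Proof of Theorem 4.* We have $k\le\Psi\le kL$. By (1) and (7), we may therefore assume that $L$ is large in terms of $\beta$. For $\beta\le2$ we have $\Psi=kL$. The upper bound is then (1), and the lower bound reduces to $\beta=2$ by monotonicity. So let $\beta\ge2$, and define
$$\bar A(y)=ke^{4y/3}L^{2/3},\qquad\bar B(y)=e^y\sqrt{kN},\qquad\bar E(y)=kLe^{-(\beta-2)y}.$$
The function $\bar E$ meets $\bar A$ and $\bar B$ at
$$y_1=\frac{\ln L}{3\beta-2},\qquad y_2=\frac{\ln(kL/n)}{2\beta-2}.$$
Its values there are the two terms of $\Psi$, and $y_1\ge y_2$ exactly when $L\le(n/k)^{3-2/\beta}$. For $y=\max\{y_1,y_2\}$, we thus have
$$\bar E(y)=\min\{\bar A(y),\bar B(y)\}=\Psi,\qquad\frac{\ln L}{3\beta-2}\le y\le\frac{\ln L}2.$$

Let $j$ be the least even integer at least $k/y$. Both $k/j$ and $k/(j+2)$ are within $4y^2/k\le1$ of $y$. For large $L$ we have $2k/\ln L\le j\le k/7$. Moreover,
$$A_j=\tfrac jk\bar A(k/j),\qquad B_j=\sqrt{j/k}\,\bar B(k/j),\qquad E_j=\tfrac jk\bar E(k/j).$$
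Theorem 2(2) now gives $R\ge c_\beta\Psi/\ln^6L$. If $\beta>2$, then $(\eta/w^2)^{1/j}\le e^{-(\beta-2)(y-1)}\le c$ for large $L$, so Theorem 1 gives $R\le C_\beta\Psi$. ∎

## D Proof of Theorem 5

Only the lower bound is needed. Put $J=\lfloor k/3\rfloor$, $a=e^{-3\beta}k/(6en)$ and $d=2N$. Identify a distribution $q$ on $[d]\times\{\pm1\}$ with the task that draws from $q$ with probability $a$ and otherwise outputs the dummy example $(0,1)$. Let $u$ be the uniform distribution. For $v\in\{\pm1\}^d$, let $q_v$ be uniform on the pairs $(x,v_x)$.

Let $\nu_{q,s}$ be the law of the empirical distribution $\hat q$ of $s$ independent draws from $q$. Since $q_v\le2u$, we have $\nu_{q_v,s}\le2^s\nu_{u,s}$. For $i\le J$, grouping terms by which draws coincide shows that $\mathbb E\,\hat q^{\otimes i}$ is a polynomial in $1/s$ of degree less than $J$. Its constant term is $q^{\otimes i}$. Richardson extrapolation therefore gives
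$$q^{\otimes i}=\sum_{s=1}^Jc_s\,\mathbb E_{\hat q\sim\nu_{q,s}}\hat q^{\otimes i},\qquad c_s=(-1)^{J-s}\binom Js\frac{s^J}{J!},\qquad\sum_s|c_s|\le(2e)^J.$$

Let $\pi$ be the prior proportional to $\sum_s|c_s|\nu_{u,s}$, and let $\alpha_v=\sum_sc_s\nu_{q_v,s}$. Then $\alpha_v$ has total mass $1$, and $w|\alpha_v|\le w(4e)^J\pi\le\pi/2$. So
$$\pi^0=(\delta_u+\pi)/2\qquad\text{and}\qquad\pi^v=\pi^0+w(\delta_{q_v}-\alpha_v)$$
are priors, and $\pi^v$ gives $q_v$ weight at least $w$. Put $\rho=\xi^{\pi^0}$.

Let $M\sim\mathrm{Bin}(n,a)$ count the non-dummy examples. The mixtures $\xi^{\pi^v}$ and $\rho$ agree on all sequences with $M\le J$. On the other sequences, their ratio is at most $2+w2^{M+1}\le2^{M+1}$. Using $M\mathbf 1\{M>J\}\le(J+1)\binom M{J+1}$, we obtain
$$D_{\rm KL}(\xi^{\pi^v}\|\rho)\le2\,\mathbb E[M\mathbf 1\{M>J\}]\le\Big(\frac{2e\,na}{J+1}\Big)^{J+1}\le e^{-\beta k}=\eta.$$

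Now let $v$ be uniform. At each of the $N$ test steps, with probability at least $a/2$ the input is a non-dummy point not seen before. Its label is then independent of $\rho$ and of the past, so the expected squared error is at least $1$. Hence some $q_v$ has error at least $aN/2=c_\beta kL$. ∎

## E Proof of Proposition 2

We use the standard likelihood argument (compare [BC91]). Write $\xi=\xi^\pi$, and let $\Delta(\rho)$ be the training average of $\ln(\xi/\rho)$. Since $\mathbb E_\xi\sqrt{\rho/\xi}=1-H^2(\xi,\rho)/2$, each fixed $\rho$ satisfies
$$\mathbb E\exp\Big(\frac m2\big(H^2(\xi,\rho)-\Delta(\rho)\big)\Big)\le1.$$
Summing over $\mathcal H$ and applying Jensen's inequality gives
$$\mathbb E\,H^2(\xi,\rho_m)\le\mathbb E\,\Delta(\rho_m)+\frac{2\ln|\mathcal H|}m\le\eta_{\rm rep}+\eta_{\rm opt}+\frac{2\ln|\mathcal H|}m.$$
By Markov's inequality, $H^2(\xi,\rho_m)\le\eta$ with probability at least $1-\delta$. Theorem 1 applies on this event. ∎
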